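# Globally Determining a Minimum-Volume Enclosing Box Is ∃ℝ-Complete and, under ETH, Takes Time $N^{\Theta(d^2)}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of finding a box of minimum volume, in any orientation, around $N$ points of $R^d$ or around the projection of a polytope onto $R^d$. Under the Exponential Time Hypothesis (ETH), an exact solution cannot be found in time $g(d)N^{o(d^2)}$, nor a $(1+\epsilon)$-approximation in time $g(d)(N/\epsilon)^{o(d^2)}$, for any function $g$. Both exponents are attained up to a constant factor. Under Gap-ETH, even a $(1+c)^d$-approximation for $2^{O(d)}$ points takes time $2^{\Omega(d^2)}$, where $c>0$ is a constant. When $d$ is part of the input, the decision problem is ∃ℝ-complete, and the set of optimal boxes can be homeomorphic to any nonempty finite simplicial complex.

**Keywords** global minimization, minimum-volume bounding box, exact penalty, Exponential Time Hypothesis, existential theory of the reals, computational geometry

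## 1 Introduction

This paper determines how the cost of finding a minimum-volume box around a polytope $K\subset R^d$ grows with $d$. The box may have any orientation. The polytope is given either as the convex hull of $N$ points or, as in Kuno [13], as the projection of a polytope defined by linear inequalities.

In the plane, an optimal rectangle has a side along an edge of $K$ (Freeman and Shapiro [8]). A rational polygon therefore has finitely many optimal rectangles, all rational. Both the caliper method [20] and Kuno's parametric simplex algorithm rest on this fact. In $R^3$, O'Rourke [17] gave an exact $O(N^3)$ algorithm, and Barequet and Har-Peled [4] gave a $(1+\epsilon)$-approximation in time $O(N+\epsilon^{-4.5})$. For any fixed $d$, all widths of $K$ are captured within a factor $1+\epsilon$ by $\epsilon^{-O(d)}$ of its points [1]. The general exact method, however, searches the $d(d-1)/2$ degrees of freedom of a rotation and takes time $N^{O(d^2)}$.

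The question is whether this search can be avoided. A box has only $2d$ facets, so one might hope for the exponent $O(d)$ that is familiar from other containment problems [10]. The known conditional lower bounds for norm maximization [12] and for the thinnest enclosing cylinder [9] have the form $N^{\Omega(d)}$. We are not aware of a published lower bound on the exponent for boxes. We show that, under ETH, the exponent is quadratic in $d$.

In Section 2, we construct polytopes for which the volume of the enclosing box is an exact penalty function for linear constraints on the rows of an orthogonal matrix. In Section 3, we use each of $\Theta(d^2)$ entries of that matrix to carry an integer. This gives the following results.

- Under ETH, there is $c>0$ such that, for every sufficiently large fixed $d$ divisible by 9, the exact problem has no $O(N^{cd^2})$ algorithm and the approximate problem has no $O((N/\epsilon)^{cd^2})$ algorithm. The problem is also W[1]-hard with parameter $d$ (Theorem 3.3, Corollary 3.4).
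- Under Gap-ETH, approximation within a factor $(1+c)^d$ takes time $2^{\Omega(d^2)}$ on sets of $2^{O(d)}$ points (Theorem 3.5). This uses a second construction.
- Standard tools give running times $N^{O(d^2)}$ and $(d/\epsilon)^{O(d^2)}$, up to a polynomial in the input length (Theorem 3.6).

In Section 4, we show that the finiteness and rationality of the planar case fail in the strongest way when $d$ is unrestricted. The problem is ∃ℝ-complete, the optimal boxes can form any nonempty finite simplicial complex, and a unique optimal box can require any prescribed real algebraic number (Theorem 4.2). Section 5 contains remarks.

Three ideas are borrowed. Storing a discrete choice at a vertex of a polygon is common in dimension-parameterized reductions [9,12]. The layout in Lemma 3.1 is a form of Marx's embedding into the line graph of a complete graph [15]. Theorem 4.2 is a universality theorem in the sense of Mnëv [16].

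## 2 Volume of the Enclosing Box as an Exact Penalty Function

### 2.1 Formulation of the problem

Let $K\subset R^d$ be a polytope with an interior point, and let

$$f(u)=\max_{x\in K}u\cdot x-\min_{x\in K}u\cdot x .$$

Writing $u_1,\dots,u_d$ for the rows of a matrix $U$, our problem is

$$\mathrm P\ \left|\begin{array}{ll}\text{minimize}& f(u_1)f(u_2)\cdots f(u_d)\\ \text{subject to}& UU^T=I.\end{array}\right. \tag{2.1}$$

Its optimal value is denoted by $V(K)$. If $K=-K$, we put $h(u)=\max_{x\in K}u\cdot x$ and $H(U)=\prod_s h(u_s)$, so that the objective equals $2^dH(U)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

We shall embed the following problem in P. For each $i=1,\dots,q$, let $\mathcal S_i$ be a finite set of rational pairs $(\alpha,\beta)\in R^q\times R$ with $\|\alpha\|_1+|\beta|\le1$.

$$\mathrm Q\ \left|\begin{array}{ll}\text{find}& Y\in R^{q\times q}\text{ with rows }y_1,\dots,y_q\\ \text{subject to}& YY^T=I,\quad \alpha\cdot y_i\le\beta\ \text{ for all } i \text{ and } (\alpha,\beta)\in\mathcal S_i .\end{array}\right. \tag{2.2}$$

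For an orthogonal $Y$, let $\nu(Y)\in[0,1]$ be the largest violation of an inequality in (2.2), and let $\nu^*$ be the minimum of $\nu$. Thus Q has a solution if and only if $\nu^*=0$. Put

$$d=3q,\qquad \eta=(40d)^{-4}.$$

We call an instance of Q *local* if all its solutions satisfy $\|y_i-e_i\|_1\le\eta$ for every $i$.

### 2.2 Construction of the polytope

Divide the coordinates of $R^d$ into $q$ consecutive triples, and let $i(s)$ be the triple containing $s$. Let $J$ be the $d\times q$ matrix whose columns are the indicator vectors of the triples. Define

$$E=J/\sqrt3,\qquad \Pi=I-EE^T,\qquad x_s=\tfrac32\,\Pi e_s .$$

The matrix $\Pi$ is an orthogonal projection. Within a triple its diagonal entries are $2/3$ and its other entries are $-1/3$. The points $x_s$ form $q$ equilateral triangles in mutually orthogonal planes. For an orthogonal $Y$, the matrix

$$U(Y)=\Pi+EYE^T \tag{2.3}$$

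is orthogonal and has rows $u_s(Y)=\Pi e_s+\frac13Jy_{i(s)}$. The products $x_{s'}\cdot u_s(Y)$ do not depend on $Y$. This is what lets the box turn without changing its volume.

For each $s$, define the linear maps

$$a_s(u)=x_s\cdot u,\qquad b_s(u)=\Pi u-a_s(u)\,\Pi e_s .$$

Here $b_s$ is the orthogonal projection onto the part of the range of $\Pi$ that is perpendicular to $\Pi e_s$. Let $L_s$ be the set of vectors $\ell$ that represent the following linear forms in $u$:

- the zero form;
- each coordinate of $b_s(u)$, with either sign;
- the form $\alpha\cdot J^Tu-\beta a_s(u)$, for each $(\alpha,\beta)\in\mathcal S_{i(s)}$.

Every $\ell\in L_s$ is rational and satisfies $\|\ell\|\le2$. Put $v_s(u)=\max_{\ell\in L_s}\ell\cdot u$, so that $v_s(u)\ge\|b_s(u)\|_\infty$.

Finally, let $S\subset\{\pm1\}^d$ be a family of $O(d^2)$ vectors such that any four coordinates of a uniformly chosen member are independent and uniform. Such a family can be constructed in polynomial time [2]. We take $K$ to be the convex hull of the points

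$$\pm\left(x_s+\tfrac14\ell\right)\quad(1\le s\le d,\ \ell\in L_s),\qquad \pm(1-\eta)\sigma\quad(\sigma\in S). \tag{2.4}$$

In particular, for all $u$ and $s$,

$$h(u)\ge a_s(u)+\tfrac14v_s(u). \tag{2.5}$$

**Lemma 2.1** *If $Y$ is a solution of a local instance of* Q, *then $h(u_s(Y))=1$ for every $s$.*

**Proof** Let $u=u_s(Y)$ and $i=i(s)$. We have $a_s(u)=1$, $b_s(u)=0$ and $J^Tu=y_i$. Hence $\ell\cdot u\in[-2,0]$ for $\ell\in L_s$. So $(x_s+\ell/4)\cdot u$ lies in $[1/2,1]$, and it equals 1 for $\ell=0$.

For $s'\ne s$ we have $|x_{s'}\cdot u|\le1/2$, and therefore $|(x_{s'}+\ell/4)\cdot u|\le1$ for $\ell\in L_{s'}$. Finally, $u=e_s+\frac13J(y_i-e_i)$ gives $\|u\|_1\le1+\eta$. Thus $(1-\eta)|\sigma\cdot u|\le1$ for $\sigma\in S$. □

### 2.3 Underestimating the volume

The points of $S$ force every good box to be almost parallel to the axes.

**Lemma 2.2** *Let $U$ be orthogonal with $H(U)\le1+\eta$. After reordering its rows and changing their signs,*

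$$\|u_s-e_s\|\le\frac1{400\,d^{3/2}},\qquad s=1,\dots,d. \tag{2.6}$$

**Proof** For a unit vector $u$ let $h_S(u)=\max_{\sigma\in S}|\sigma\cdot u|$. Averaging $(\sigma\cdot u)^4$ over $S$ gives

$$h_S(u)^4\ge3-2\sum_j u(j)^4\ge1+2\left(1-\|u\|_\infty^2\right)\ge 1 .$$

Since $h\ge(1-\eta)h_S$, every row satisfies $h_S(u_s)\le(1-\eta)^{-(d+1)}$. Hence $h_S(u_s)^4\le1+8(d+1)\eta$, and so $1-\|u_s\|_\infty^2\le4(d+1)\eta$.

The squared distance from $u_s$ to the nearest vector $\pm e_j$ is $2(1-\|u_s\|_\infty)$. This is at most $16d\eta=(400d^{3/2})^{-2}$. The rows are orthogonal, so different rows have different indices $j$. □

**Lemma 2.3** *Let $U$ be orthogonal and satisfy* (2.6), *and put $v=\max_sv_s(u_s)$. Then $H(U)\ge1+v/7$, and there is an orthogonal $Y$ with $\|U-U(Y)\|_F\le15dv$.*

**Proof** Write $a_s=a_s(u_s)$ and $A=\mathrm{diag}(a_s)$. Let $B$ have rows $b_s(u_s)$, and put $\omega=\|B\|_F$. Then

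$$U\Pi=A\Pi+B .$$

Every entry of $B$ is at most $v$ in absolute value, so $\omega\le dv$. Since $b_s(e_s)=0$, (2.6) gives $\omega\le1/(400d)$. Consequently

$$\omega^2\le v/400. \tag{2.7}$$

Also $0<a_s<5/4$, by (2.6) and $\|x_s\|^2=3/2$.

Put $z_s=a_s^2-1$. We have $\|U\Pi\|_F^2=2d/3$, and each row of $B$ is perpendicular to the corresponding row of $\Pi$. Therefore

$$\sum_sz_s=-\tfrac32\omega^2. \tag{2.8}$$

Expanding $\Pi A^2\Pi=(U\Pi-B)^T(U\Pi-B)$ gives $\|\Pi(A^2-I)\Pi\|_F\le2\omega+\omega^2\le3\omega$. On the other hand, the square of this norm is $\sum_{s,s'}z_sz_{s'}\Pi_{ss'}^2$. Each triple contributes $\frac13\sum z_s^2+\frac19(\sum z_s)^2$ to this sum. Hence

$$\sum_sz_s^2\le27\omega^2. \tag{2.9}$$

In particular $|z_s|\le1/2$, so $\log(1+z_s)\ge z_s-z_s^2$. By (2.8) and (2.9), $\prod_sa_s\ge1-15\omega^2$. Using (2.5), (2.7) and $v\le2$, we obtain

$$H(U)\ge\Big(\prod_sa_s\Big)\Big(1+\frac v5\Big)\ge\Big(1-\frac{3v}{80}\Big)\Big(1+\frac v5\Big)\ge1+\frac v7 .$$

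For the second assertion, note that $|a_s-1|\le|z_s|$. Thus (2.9) gives $\|U\Pi-\Pi\|_F\le7\omega$. Since $\Pi UE=(\Pi-U\Pi)^TUE$, we also have $\|\Pi UE\|_F\le7\omega$.

The matrix $Y_0=E^TUE$ satisfies $Y_0^TY_0=I-(\Pi UE)^T(\Pi UE)$. Its singular values $\tau_j$ therefore lie in $[0,1]$, and $\sum_j(1-\tau_j)\le49\omega^2\le\omega$. Replacing them by ones yields an orthogonal $Y$ with $\|Y-Y_0\|_F\le\omega$. Finally,

$$U-U(Y)=(U\Pi-\Pi)+\big(\Pi UE+E(Y_0-Y)\big)E^T$$

has norm at most $15\omega\le15dv$. □

**Theorem 2.4** *From an instance of* Q *with $M$ inequalities, one can construct in polynomial time $O(d^2+M)$ rational points of $R^d$, symmetric about the origin, whose convex hull $K$ has the following properties.*

(a) $V(K)\ge2^d(1+\eta\nu^*)$.

(b) *If the instance is local and solvable, then $V(K)=2^d$. The minimum boxes are exactly the cubes*

$$C(Y)=\{x\mid |u_s(Y)\cdot x|\le1,\ s=1,\dots,d\},$$

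*where $Y$ solves* Q. *The map $Y\mapsto C(Y)$ is a homeomorphism from the solution set onto the set of minimum boxes with the Hausdorff metric.*

**Proof** Take the points (2.4), and let $U$ be orthogonal. If $H(U)>1+\eta$, then $H(U)>1+\eta\nu^*$. Otherwise Lemmas 2.2 and 2.3 apply, and give $v$ and $Y$.

Each quantity $\alpha\cdot y_i-\beta$ equals $\ell\cdot u_s(Y)$ for some $s$ and $\ell\in L_s$. Hence $\nu(Y)\le v+30dv\le31dv$, and

$$H(U)\ge1+\frac{\nu(Y)}{217d}\ge1+\eta\nu^* .$$

This proves (a).

If $H(U)=1$, then $v=0$. So $U=U(Y)$ up to the order and signs of its rows, and $\nu(Y)=0$. Lemma 2.1 gives the converse.

A cube determines its facet normals, and locality determines their order and signs. Thus $Y\mapsto C(Y)$ is injective. It is continuous on a compact set, and hence a homeomorphism. □

## 3 Time Needed for Finding a Minimum-Volume Box

### 3.1 Formulation of a table problem

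We consider 3-CNF formulas with $n$ variables, each occurring in at most $k_0$ clauses. The two hypotheses are used in the following deterministic forms.

**ETH** There are constants $k_0$ and $c_0>0$ such that satisfiability of these formulas cannot be decided in time $O(2^{c_0n})$.

**Gap-ETH** There are constants $k_0$ and $c_0,\gamma_0>0$ such that satisfiable formulas cannot be distinguished in time $O(2^{c_0n})$ from formulas in which every assignment violates at least $\gamma_0n$ clauses.

These follow from the usual statements [6,11,14] by the sparsification lemma [11] and the standard reduction to bounded occurrence [18].

Consider an $r\times r$ table whose cells take values in $\{0,\dots,m-1\}$, where $m\ge2$. A *line* is a row or a column of the table. A *pattern* consists of three cells of one line, not necessarily distinct, with a value for each. Given a list of forbidden patterns, problem T asks for a table that contains none of them. A vector of $r$ values is *admissible* for a line if it contains none of the forbidden patterns of that line.

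Suppose that admissible vectors have been chosen for some of the lines. We call a cell *defective* unless both of its lines have been given vectors and these vectors agree on it.

**Lemma 3.1** *Given a formula and $r\ge1$, let $t=\lfloor9k_0n/r^2\rfloor+9k_0+3$ and $m=2^t$. In time $(nrm)^{O(1)}$ one can construct an instance of* T *that is solvable if and only if the formula is satisfiable. If every assignment violates at least $\gamma_0n$ clauses, then every choice of admissible vectors leaves at least $\gamma_0n/t$ cells defective.*

**Proof** Divide the variables into $r$ classes of size at most $\lceil n/r\rceil$. Each class meets at most $\Lambda=k_0\lceil n/r\rceil$ clauses. Greedily give each clause one of $3\Lambda$ labels, so that clauses meeting a common class have different labels. Divide the labels into $r$ groups of size at most $\lceil3\Lambda/r\rceil$.

Cell $(a,b)$ stores one bit for each occurrence of a variable of class $a$ in a clause whose label is in group $b$. There are at most $3\lceil3\Lambda/r\rceil\le t$ such occurrences. In the rows, forbid the patterns that give different bits to one variable. In the columns, forbid the patterns that falsify a clause. The first assertion follows.

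For the second, read an assignment from the rows that have been given vectors, and complete it arbitrarily. Every violated clause has an occurrence in a defective cell, and each cell holds at most $t$ occurrences. □

### 3.2 Lower bounds for exact and ϵ-global solutions

An orthogonal matrix near $I$ differs from $I$ by an almost skew-symmetric matrix. Two of its rows can therefore read a common number. We let them read a cell of the table.

**Lemma 3.2** *From an instance of* T, *one can construct in time $(rm)^{O(1)}$ a local instance of* Q *with $q=3r$ and $O(r^4m^3)$ inequalities. Its data have a common denominator $(rm)^{O(1)}$. If* T *is solvable, then $\nu^*=0$. Otherwise $\nu^*>(rm)^{-O(1)}$.*

**Proof** Set

$$R=qm,\qquad\kappa=\frac1{100r},\qquad\gamma=\frac\kappa{m^2},\qquad\delta=\frac{\eta\kappa\gamma}{R^3}.$$

Divide the indices $1,\dots,q$ into three blocks of length $r$. Index $a\le r$ stands for row $a$ of the table, and index $r+b$ stands for column $b$. The third block is used for storage.

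Put $G=(Y-I)/\delta$. For a line $i\le2r$ and $j=1,\dots,r$, define the following affine functions of $y_i$:

$$\xi_{ij}=\begin{cases}G_{i,r+j},&i\le r,\\-G_{ij},&i>r,\end{cases}\qquad\zeta_{ij}=\frac{G_{i,2r+j}}\gamma,\qquad\psi_i=-\frac{2G_{ii}}\delta .$$

If $Y$ is orthogonal and $G_i$ denotes the $i$th row of $G$, then

$$G+G^T=-\delta GG^T,\qquad\text{and in particular}\quad\psi_i=\|G_i\|^2. \tag{3.1}$$

Consider the following conditions. The first applies to all rows of $Y$, and the others apply to lines $i\le 2r$.

1° $|G_{ij}|\le m$ for all $j$.

2° $G_{ij}=0$ for all $j$ in the block of $i$.

3° $0\le\xi_{ij}\le m-1$ and $0\le\zeta_{ij}\le m^2$.

4° $\zeta_{ij}\ge(2k+1)\xi_{ij}-k(k+1)$ for $k=-1,0,\dots,m-1$.

5° $\psi_i\ge\sum_j\zeta_{ij}$.

6° $\sum_{l=1}^3(\zeta_{ij_l}-2k_l\xi_{ij_l}+k_l^2)\ge1$ for each forbidden pattern of line $i$, with positions $j_l$ and values $k_l$.

Write these conditions as affine inequalities, relax each by $\kappa$, and multiply by $\delta^2/6$. The resulting pairs satisfy $\|\alpha\|_1+|\beta|\le1$ and form our instance of Q. The instance is local, since 1° gives $\|y_i-e_i\|_1\le2\delta R\le\eta$.

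*Suppose that a table $(k_{ab})$ solves* T. Let $A$ be the skew-symmetric matrix with zero diagonal blocks and

$$A_{a,r+b}=k_{ab},\qquad A_{a,2r+b}=A_{r+b,2r+a}=\gamma k_{ab}^2 .$$

Its operator norm is at most $R$. Take $Y=\exp(\delta A)$. Then $G-A$ has operator norm at most $\delta R^2$. So the entries of $G$ and the numbers $\xi_{ij},\zeta_{ij}$ are within $\theta=\delta R^2/\gamma$ of the values obtained by substituting $A$ for $G$.

Those values satisfy 1°–4° and 6°, because each $\xi_{ij}$ is then an integer and $\zeta_{ij}=\xi_{ij}^2$. For $Y$, these conditions therefore hold up to an error of $9m\theta$. By (3.1), $\psi_i\ge\sum_j\xi_{ij}^2$, so 5° holds up to $r(2m+1)\theta$. Both errors are at most $3R\theta=3\eta\kappa\le\kappa$. Thus $Y$ solves Q.

*Conversely, suppose that $\nu(Y)\le\kappa\delta^2/6$ for an orthogonal $Y$.* Then 1°–6° hold up to $\tau=2\kappa$. Put $\Delta_{ij}=\zeta_{ij}-\xi_{ij}^2$. Condition 4° with $k=\lfloor\xi_{ij}\rfloor$ gives

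$$\Delta_{ij}\ge(\xi_{ij}-k)(k+1-\xi_{ij})-\tau\ge\tfrac12\,\mathrm{dist}(\xi_{ij},\mathbb Z)-\tau. \tag{3.2}$$

By 2° and 3°, $\|G_i\|^2\le\sum_j\xi_{ij}^2+2r\tau^2$. Then 5° and (3.1) give $\sum_j\Delta_{ij}\le\tau+2r\tau^2\le2\tau$. Combining this with (3.2), we obtain

$$\Delta_{ij}\le2r\tau=0.04,\qquad\mathrm{dist}(\xi_{ij},\mathbb Z)\le0.12 .$$

By (3.1) and 1°, we have $|\xi_{ab}-\xi_{r+b,a}|\le4\delta R^2<0.1$. So these two numbers round to the same integer $k_{ab}$, which lies in $\{0,\dots,m-1\}$ by 3°.

If the table $(k_{ab})$ contained a forbidden pattern, the left side of 6° would be at most $3(0.12^2+0.04)<1-\tau$. This is impossible, so the table solves T. Hence $\nu^*>\kappa\delta^2/6$ whenever T is unsolvable. □

Apply Theorem 2.4 to this instance and clear denominators. Then $d=9r$ and $rm\le N\le(rm)^{O(1)}$, where the lower bound on $N$ comes from 4°. Thus, for an absolute constant $C$, problem T reduces in time $(rm)^{O(1)}$ to the following promise problem.

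$$\mathrm{GAP}\ \left|\begin{array}{l}\text{Given: }N\text{ points of }\mathbb Z^d,\text{ symmetric about the origin, and an integer }w>0,\\ \text{where }w\text{ and all coordinates are at most }N^C\text{ in absolute value.}\\ \text{Yes: the points lie in a cube of side }2w.\\ \text{No: every enclosing box has volume greater than }(1+N^{-C})(2w)^d.\end{array}\right.$$

**Theorem 3.3** GAP *is* W[1]*-hard with parameter $d$. Under* ETH *there are positive constants $c,d_0,C'$ such that:*

(a) *for every fixed $d\ge d_0$ divisible by* 9, GAP *cannot be solved in time $O(N^{cd^2})$;*

(b) *for variable $d$,* GAP *cannot be solved in time $O(d^{cd^2})$, even when $N\le d^{C'}$.*

**Proof** Finding an $r$-clique is W[1]-hard [7], and it reduces to T as follows. Let cell $(a,b)$ hold an ordered pair of vertices, which must be equal if $a=b$ and adjacent otherwise. Require the first components to agree along each row, and the second components along each column. This proves the first assertion.

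(a) Apply Lemma 3.1 with $r=d/9$. Then $m=2^{O(n/d^2+1)}$, with an implied constant independent of $d$. For fixed $d$, the reduction and the supposed algorithm together take time $2^{O(n/d^2+cn)}n^{O(1)}$. For large $d$ and small $c$, this contradicts ETH.

(b) Take the least $r$ with $r^2\log_2r\ge n$. Then $m$ and $N$ are polynomial in $d$, and $d^{cd^2}=2^{O(cn)}$. □

**Corollary 3.4** *Under* ETH *there is $c>0$ such that, for every sufficiently large fixed $d$ divisible by* 9, *problem* P *for $N$ points cannot be solved exactly in time $O(N^{cd^2})$, nor within a factor $1+\epsilon$ in time $O((N/\epsilon)^{cd^2})$. This holds even for integer coordinates of $O(\log N)$ bits. In particular, the running times $g(d)N^{o(d^2)}$ and $g(d)(N/\epsilon)^{o(d^2)}$ are impossible for every function $g$.*

**Proof** An approximation with $\epsilon=N^{-C}$ solves GAP. □

The convex hull of $N$ points is a projection of a simplex. So the corollary also applies to projected polytopes, with the input length in place of $N$.

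### 3.3 Lower bound for coarse approximation

The gap in Theorem 3.3 is small. If exponentially many points are allowed, it can be made exponentially large.

**Theorem 3.5** *Under* Gap-ETH *there are constants $c,C>0$ such that no algorithm running in time $O(2^{cd^2})$ approximates $V(K)$ within a factor $(1+c)^d$ for all $K$ spanned by at most $C^d$ integer points with coordinates of $O(\log d)$ bits.*

**Proof** Apply Lemma 3.1 with the least perfect square $r\ge\sqrt n$, and put $d=2r$. Then $m$ is bounded by a constant. In a no-instance at least $\gamma_1r^2$ cells are always defective, for a constant $\gamma_1>0$. Fix a rational constant $0<\delta\le1/10$ with $2200\,\delta m^2<\gamma_1$.

Let $\sigma$ range over a four-wise independent family of $O(r^4)$ sign matrices of size $r\times r$ [2]. To each admissible vector $(k_j)$ of row $a$, or of column $b$, associate respectively

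$$\hat g=e_a+\frac\delta{m\sqrt r}\sum_j\sigma_{aj}k_je_{r+j},\qquad\hat g=e_{r+b}-\frac\delta{m\sqrt r}\sum_j\sigma_{jb}k_je_j .$$

Let $\mathcal G$ be the set of the unit vectors $g=\hat g/\|\hat g\|$ and their negatives. Note that $\|g-\hat g\|\le\delta^2/2$. Define the symmetric convex body

$$K_\sigma=\{x\mid\|x\|\le1+\delta^2,\ g\cdot x\le1\text{ for all }g\in\mathcal G\}.$$

We use $h$ and $H$ for this body. For a unit vector $u$ at distance $\rho$ from $\mathcal G$, we claim that

$$1+\min\{\rho^2/2,\ \delta^2\}\le h(u)\le1+\rho^2+2\delta\rho. \tag{3.3}$$

The lower bound holds because the corresponding multiple of $u$ lies in $K_\sigma$. For the upper bound, let $x=\lambda u+x'\in K_\sigma$ with $x'\perp u$ and $\lambda\ge1$. Then $\|x'\|\le2\delta$. The nearest $g\in\mathcal G$ gives $1\ge g\cdot x\ge\lambda(1-\rho^2/2)-2\delta\rho$. Since $\lambda\le2$, the claim follows.

*Suppose that a table $(k_{ab})$ solves* T. Put $X_{ab}=\delta\sigma_{ab}k_{ab}/(m\sqrt r)$ and

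$$A=\begin{pmatrix}0&X\\-X^T&0\end{pmatrix},\qquad U=\exp A .$$

By four-wise independence, the mean of $\|XX^T\|_F^2$ over $\sigma$ is at most $2r\delta^4$. Hence for some $\sigma$,

$$\|U-I-A\|_F\le\tfrac12\|A^2\|_F\le\delta^2\sqrt{d/2}.$$

The rows of $I+A$ are among the vectors $\hat g$. So the distances $\rho_s$ from $u_s$ to $\mathcal G$ satisfy $\sum\rho_s^2\le2\delta^4d$ and $\sum\rho_s\le\frac32\delta^2d$. By (3.3), $\log H(U)\le4\delta^3d$.

*Conversely, suppose that $\log H(U)\le8\delta^3d$ for some $\sigma$ and some orthogonal $U$.* By (3.3),

$$\sum_s\min\{\rho_s^2/2,\ \delta^2\}\le16\delta^3d .$$

Discard the rows with $\rho_s>\delta$. There are at most $32\delta d$ of them. Up to sign, each remaining row is within $3\delta$ of a vector $e_i$, and different rows have different $i$. Rename that row $u_i$, and let $\hat g_i$ correspond to its nearest member of $\mathcal G$. This chooses an admissible vector for line $i$, and

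$$\sum_i\|u_i-\hat g_i\|^2\le65\delta^3d=:\Theta^2 .$$

Let $p_i$ be the part of $u_i-\hat g_i$ in the half of the coordinates that contains $i$. If lines $a$ and $r+b$ have both been given vectors, then $u_a\cdot u_{r+b}=0$ reads

$$u_a(r+b)+u_{r+b}(a)=-p_a\cdot u_{r+b}-u_a\cdot p_{r+b}.$$

By Bessel's inequality, the right side has Euclidean norm at most $2\Theta$ as a function of $(a,b)$. Therefore $\hat g_a(r+b)+\hat g_{r+b}(a)$ has norm at most $4\Theta$.

A cell on which the two lines disagree contributes at least $\delta^2/(m^2r)$ to the square of this norm. So there are at most $2080\,\delta m^2r^2$ such cells. The lines without vectors contain at most $64\delta r^2$ cells. Fewer than $\gamma_1r^2$ cells are thus defective, and the formula is not a no-instance.

It remains to replace $K_\sigma$ by the convex hull $K'_\sigma$ of its points in the lattice $(\delta^3/\sqrt r)\mathbb Z^d$. A volume estimate shows that there are $2^{O(d)}$ such points. They can be listed in time $2^{O(d)}$, because $|\mathcal G|=2^{O(d)}$.

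Every point of $R^d$ is within $\delta^3$ of the lattice, and $K_\sigma$ contains the unit ball. Rounding the points of $(1-\delta^3)K_\sigma$ therefore shows that $(1-2\delta^3)K_\sigma\subset K'_\sigma\subset K_\sigma$. Consequently:

- in a yes-instance, $V(K'_\sigma)\le2^de^{4\delta^3d}$ for some $\sigma$;
- in a no-instance, $V(K'_\sigma)>2^de^{5\delta^3d}$ for every $\sigma$.

Scale the lattice to $\mathbb Z^d$. Since $d^2=O(n)$, an algorithm as in the statement with sufficiently small $c$ contradicts Gap-ETH. □

### 3.4 Algorithms attaining the exponent

We use the following result of real algebraic geometry [5, Section 14.2]. A polynomial can be minimized over a set defined by $M$ polynomial equations and weak inequalities in $k$ variables, with all degrees at most $D$, in time $(MD)^{O(k)}$ times a polynomial in the bit length of the coefficients. The minimum and a minimizer, when they exist, are returned as real algebraic numbers.

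**Algorithm A** (for $0<\epsilon\le1$)

**Step 1** Find $z_1,\dots,z_d\in K-K$ such that every point of $K-K$ is a linear combination of them with coefficients in $[-2,2]$. This takes $O(d^2\log d)$ linear optimizations over $K$ [3]. Let $Z$ be the matrix with rows $z_j$.

**Step 2** Let $k=\lceil8d^2/\epsilon\rceil$. Divide the boundary of $[-1,1]^d$ into $2dk^{d-1}$ cubical cells of side $2/k$. For each cell $\Gamma$, with center $z_\Gamma$, compute $\bar f(\Gamma)=f(Z^{-1}z_\Gamma)+2d/k$.

**Step 3** For each tuple of cells $(\Gamma_1,\dots,\Gamma_d)$, maximize $\prod_s\|w_s\|^2$ over pairwise orthogonal vectors $w_s$ with $Zw_s\in\Gamma_s$. Among the feasible tuples, choose one that minimizes $\prod_s\bar f(\Gamma_s)/\|w_s\|$. Return the directions $w_s/\|w_s\|$. □

**Theorem 3.6** *Let $L$ be the input length.*

(a) *For $N$ points,* P *can be solved exactly in time $N^{O(d^2)}L^{O(1)}$.*

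(b) *For a point set or a projected polytope, Algorithm* A *returns a box of volume at most $(1+\epsilon)V(K)$ in time $(d/\epsilon)^{O(d^2)}L^{O(1)}$. It solves only $(d/\epsilon)^{O(d)}$ linear programs.*

**Proof** (a) Minimize $\prod_s\mu_s$ subject to $UU^T=I$ and $\lambda_s\le u_s\cdot p\le\lambda_s+\mu_s$ for all $s$ and all input points $p$. There are $d^2+2d$ variables, and $N>d$.

(b) The function $f$ is a norm, and Step 1 gives $\|Zw\|_\infty\le f(w)\le2\|Zw\|_1$. Hence $Zw\in\Gamma$ implies

$$f(w)\le\bar f(\Gamma)\le(1+4d/k)f(w).$$

The value minimized in Step 3 is therefore at least the volume of the returned box. Scaling the rows of an optimal $U$ so that $\|Zw_s\|_\infty=1$ shows that this value is at most $(1+4d/k)^dV(K)\le(1+\epsilon)V(K)$. Step 3 solves $(d/\epsilon)^{O(d^2)}$ problems, each in time $d^{O(d^2)}(L\log k)^{O(1)}$. □

Thus a number of linear programs exponential in $d$ supplies all the information about $K$ that is needed. Under ETH, the exponent $d^2$ is the unavoidable cost of combining their answers.

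## 4 The Set of Minimum-Volume Boxes

### 4.1 Formulation of a quadratic system as Q

The class ∃ℝ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. For rational polynomials $g_1,\dots,g_p$ of degree at most two, let

$$\Omega=\{x\in[-1,1]^n\mid g_1(x)=\dots=g_p(x)=0\}. \tag{4.1}$$

Deciding whether quadratic polynomials have a common zero in the unit ball is ∃ℝ-complete [19, Lemma 3.9]. Adding a variable $x_0$ and the equation $\|x\|^2+x_0^2=1$ shows that deciding $\Omega\ne\emptyset$ is ∃ℝ-hard.

**Lemma 4.1** *From* (4.1) *one can construct in polynomial time a local instance of* Q *whose solution set is homeomorphic to $\Omega$. The coordinates of a point of $\Omega$ are rational functions over $\mathbb Q$ of the corresponding solution.*

**Proof** Write $\hat x=(1,x)$, with coordinates numbered from 0, and $g_l(x)=\hat x^TQ_l\hat x$. Scale $Q_l$ so that the absolute values of its entries sum to at most 1. For $x^0,\dots,x^p\in[-1,1]^n$ and $t_1,\dots,t_n\in[-1,1]$, consider the following $k=1+p+n$ vectors in $R^{2n+2}$:

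$$X_0=(\hat x^0,\hat x^0),\qquad X_l=\big(\hat x^l,(Q_l-I)\hat x^l\big)\quad(1\le l\le p),\qquad X_{p+j}=(e_j-t_je_0,\,0)\quad(1\le j\le n).$$

Each vector has its own parameters. We have

$$X_l\cdot X_{p+j}=x^l_j-t_j\quad(0\le l\le p),\qquad X_0\cdot X_l=(\hat x^0)^TQ_l\hat x^l\quad(1\le l\le p).$$

These products all vanish if and only if $x^0=\dots=x^p=t$ and this point lies in $\Omega$.

For every other pair $i<i'$, append a new coordinate. In it, vector $i$ has entry 1, vector $i'$ has a new parameter in $[-8(n+1),8(n+1)]$, and all other vectors have entry 0. Since $|X_i\cdot X_{i'}|\le8(n+1)$, exactly one value of this parameter makes the pair orthogonal.

Call the extended vectors $T_1,\dots,T_k$, and define $q$ so that they lie in $R^{q-k}$. Each $T_i$ ranges over an explicitly given polytope $\mathcal T_i$. The pairwise orthogonal choices correspond homeomorphically to the points of $\Omega$. The matrix $T$ with rows $T_i$ satisfies $\|T\|_F\le8q^2$. Put $\delta=\eta/(8q^3)$, and impose the following constraints on $Y$.

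- For $i\le k$, the row $y_i$ lies in the cone generated by $\{(e_i,\delta T_i)\mid T_i\in\mathcal T_i\}$. Its inequalities are obtained by homogenizing those of $\mathcal T_i$.
- For $i>k$, we require $Y_{ii}\ge0$ and $Y_{ij}=0$ for all $j>i$.

Scale all inequalities so that $\|\alpha\|_1+|\beta|\le1$.

The first $k$ rows of a solution are the normalized vectors $(e_i,\delta T_i)$. They are orthogonal exactly when the $T_i$ are. The remaining rows must have the form $(-\delta Tz,z)$. The vectors $z$ are the rows of a lower triangular matrix $Z$ with nonnegative diagonal and

$$Z(I+\delta^2T^TT)Z^T=I .$$

So $Z$ is the inverse of the Cholesky factor of $I+\delta^2T^TT$. It exists, is unique, and depends continuously on $T$. This gives the homeomorphism. The entries of $T$, which include $x^0$, are recovered as $Y_{ij}/(\delta Y_{ii})$.

Finally, every diagonal entry of a solution is at least $(1+\delta^2\|T\|_F^2)^{-1/2}$. Hence $\|y_i-e_i\|^2=2-2Y_{ii}\le\delta^2\|T\|_F^2$, and $\|y_i-e_i\|_1\le8q^{5/2}\delta\le\eta$. The instance is local. □

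### 4.2 Completeness and universality

**Theorem 4.2** *Let the dimension be unrestricted. The following statements hold even for polytopes spanned by centrally symmetric sets of integer points.*

(a) *Deciding whether $V(K)$ is at most a given rational number is* ∃ℝ*-complete.*

(b) *Every nonempty finite simplicial complex is homeomorphic to the set of minimum boxes of some $K$.*

(c) *For every real algebraic number $\vartheta$, some $K$ has exactly one minimum box, and the coordinates of the vertices of that box generate a field containing $\vartheta$.*

**Proof** (a) The formulation in the proof of Theorem 3.6(a) shows membership in ∃ℝ. By Lemma 4.1 and Theorem 2.4, $V(K)=2^d$ if $\Omega\ne\emptyset$, and $V(K)>2^d$ otherwise. Scaling makes the points integral.

(b) A complex on $n$ vertices is the set of $x\in[0,1]^n$ with $\sum_jx_j=1$ and $\prod_{j\in F}x_j=0$ for every non-face $F$. Introduce a variable for each partial product, and map $[0,1]$ affinely onto $[-1,1]$. This gives a homeomorphic set of the form (4.1). Apply Lemma 4.1 and Theorem 2.4(b).

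(c) After a rational affine substitution, we may assume that $\vartheta$ is the only root in $[-1,1]$ of its minimal polynomial. Introduce variables with $x_{j+1}=x_1x_j$ for the powers of $x_1$. The minimal polynomial becomes a linear equation, and $\Omega$ is a single point with $x_1=\vartheta$.

The unique minimum box is $C(Y)$, up to an integer scale factor. Its edges are the vectors $2u_s(Y)$. These determine $Y$ rationally, and hence $\vartheta$. □

In the plane, the theorem of Freeman and Shapiro supplies a short rational certificate for the existence of a small rectangle. By (a), boxes in unrestricted dimension have no polynomial-time verifiable certificates of any kind unless NP = ∃ℝ.

## 5 Remarks

In the yes-instances of Theorems 3.3 and 4.2, the optimal box is a cube. By the inequality of arithmetic and geometric means, a cube minimizes the surface area, the sum of the edge lengths, the diagonal and the longest edge among all boxes of a given volume. Hence Corollary 3.4 and Theorem 4.2 hold for each of these objectives as well. In particular, it is ∃ℝ-complete to decide whether a finite point set can be moved rigidly into a given cube.

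Membership in ∃ℝ extends to projected polytopes. Indeed, by linear programming duality, a bound on $f(u)$ is certified by nonnegative multipliers that satisfy linear conditions in $u$.

Our results determine the order of the exponent, but not its constant, which depends on the constant in ETH. They give no lower bound for $d=3$. For approximation within a factor $(1+c)^d$, a factor $\log d$ remains between the exponents of Theorem 3.5 and Theorem 3.6(b). We do not know whether Theorem 3.5 holds for polynomially many points.
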